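# A Dichotomy for the Partial Identification of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on causal effects come from a linear program in the instrumental variable diagram, and from a polynomial program in general. This paper determines exactly which causal diagrams are of the first kind. We partition the observed variables into *blocks*, which can be read off the diagram in polynomial time. If every block is a clique of bi-directed arrows, the models compatible with the data are represented by one explicit polytope per block, however many confounders there are. All sharp bounds are then attained by finitely many models with rational probabilities. We prove that this property fails in every other diagram. The same criterion decides computational complexity. For single-world queries, such as causal effects and effects on the treated, bounding is in NP if the criterion holds. For each fixed diagram that violates it, bounding is complete for the existential theory of the reals. A variant of the criterion gives both results for arbitrary counterfactual queries.

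## 1. Introduction

Observational data and a causal diagram often leave a causal effect undetermined. One then asks for its *sharp bounds*, the extreme values it takes over all structural models that agree with both. Robins (1989) and Manski (1990) gave the first informative bounds. Balke & Pearl (1994; 1997) obtained sharp ones for the instrumental variable (IV) diagram, by replacing the confounder with finitely many response types and solving a linear program.

Zhang & Bareinboim (2021) asked how far this approach extends. They showed that one response-type variable per c-component suffices when each c-component is a clique. For other diagrams they introduced one discrete variable per c-clique. These variables can be taken finite (Rosset et al., 2018; Zhang et al., 2022), which reduces bounding to polynomial programming (Zhang et al., 2022; Duarte et al., 2024). Such programs are non-convex, and their solutions need not be rational.

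A second line of work looks for diagrams in which the linear structure survives. Sachs et al. (2023) gave sufficient conditions. Zaffalon et al. (2020) and Sachs et al. (2026) treated diagrams with one confounder per c-component. Most recently, Bellot (2026) gave necessary and sufficient conditions for a particular linear program over response types to be sharp, when each c-component has at most two confounders. Hardness results such as those of van der Zander et al. (2023) let the number of variables grow, so they do not classify individual diagrams. To our knowledge, it has remained open which diagrams admit *some* linear parametrization and which need polynomial programming.

We answer this question for all diagrams. Our contributions are as follows. (1) We define a new clustering of the variables, the blocks, and construct a linear canonical model whenever each block is a c-clique. (2) We prove that this condition is necessary, already for causal effects bounded from observational data. (3) We show that each diagram violating it can encode arbitrary systems of polynomial equations, which gives a dichotomy between NP and ∃ℝ-completeness. (4) We obtain the corresponding classification for counterfactual queries. Proofs of the lemmas are in the appendices.

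Several tools are borrowed. The resampling argument in Lemma 1 extends the face-splitting rule of Evans (2016) from observational to interventional distributions. Forcing independence through perfect agreement is due to Fritz (2012), and our obstructions generalize the bilocal network of Branciard et al. (2012). Checking hidden values through random shares is standard in multi-prover zero-knowledge proofs (Ben-Or et al., 1988).

### 1.1. Preliminaries

A causal diagram $\mathcal G$ has nodes $\boldsymbol V$, acyclic directed arrows and bi-directed arrows. Two nodes joined by a bi-directed arrow are *siblings*, written $V\sim V'$. A *c-clique* is a set of pairwise siblings.

Following Zhang & Bareinboim (2021, Lem. 3), a structural causal model (SCM) of $\mathcal G$ has one exogenous variable for each maximal c-clique. These variables are independent and have arbitrary domains. For $T\subseteq\boldsymbol V$, let $U_T$ be the family of exogenous variables whose clique contains all of $T$. Thus $U_T\cap U_{T'}=U_{T\cup T'}$, and $U_T$ is empty unless $T$ is a c-clique. Each $V$ takes the value $f_V(pa_V,U_V)$ in a finite domain $\Omega_V$, and $f_V$ may ignore some arguments. An SCM is *rational* if its exogenous variables have finite domains and rational probabilities.

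For a full assignment $\boldsymbol w$, called a *world*, the *response* of $V$ is $R_V(\boldsymbol w)=f_V(\boldsymbol w_{pa(V)},U_V)$. A *query* is a rational linear combination of probabilities. We consider three nested classes.

- *Causal* queries combine probabilities $P(\boldsymbol y\mid do(\boldsymbol x))$.
- *Single-world* queries combine probabilities $P(\boldsymbol R(\boldsymbol w)=\boldsymbol r)$. They also include $P(Y_x=y,X=x')$ (Richardson & Robins, 2013).
- *Counterfactual* queries combine probabilities of Boolean formulas in statements $R_V(\boldsymbol w)=r$, which may refer to different worlds.

We repeatedly use one elementary fact. Functions of two subfamilies of independent variables are conditionally independent given the intersection of the subfamilies. In particular, if two such functions are almost surely equal, they are almost surely a function of the intersection. Null sets are ignored throughout.

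## 2. Characterizing Linear Causal Diagrams

Fix an observational table $P(\boldsymbol v)$, possibly with zero entries. Its *parameter space* is the set of vectors of all interventional probabilities of SCMs that induce $P$. To cover every possible linear parametrization, we define linearity by its consequence.

**Definition 1 (Linearity).** $\mathcal G$ is *linear* for a class of queries if the following holds for all finite domains and every rational table $P$ induced by some SCM of $\mathcal G$. There are finitely many rational SCMs inducing $P$ such that every query in the class attains its sharp bounds among them.

In the method of Balke and Pearl, these SCMs are the vertices of the feasible polytope. Conversely, if $\mathcal G$ is linear for causal queries, the convex hull of the parameter space is a rational polytope. Every sharp bound is then the value of a linear program over it.

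**Definition 2 (Blocks).** A node $V$ is *hidden from* its sibling $V'$, written $V\Rightarrow V'$, if

1. some parent of $V$ is not a parent of $V'$, or
2. some sibling of $V$, other than $V'$, is not a sibling of $V'$.

The *blocks* of $\mathcal G$ are the strongly connected components of the relation $\Rightarrow$.

The parent in condition 1 may be $V'$ itself. If $V$ is not hidden from $V'$, then $V'$ receives every argument of $f_V$ and can compute the response of $V$. Each block lies inside a c-component. Table 1 gives examples.

| Diagram | Blocks with more than one node | All c-cliques? |
|---|---|---|
| $Z\to X\to Y$, $\;Z\leftrightarrow X\leftrightarrow Y$ | $\{X,Y\}$ | yes |
| $Z\leftarrow X\to Y$, $\;Z\leftrightarrow X\leftrightarrow Y$ | $\{Z,X,Y\}$ | no |
| $Z_i\to X_i\to Y$ and $X_i\leftrightarrow Y$ for $i\le k$; $\;Z_i\to Y$ for $i\ge2$ | $\{X_1,Y\}$ | yes |
| The same, with $Z_i\to Y$ only for $i\ge3$ | $\{X_1,X_2,Y\}$ | no |
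| Bi-directed path on four nodes | middle two | yes |
| Bi-directed path on five nodes | middle three | no |

*Table 1: Blocks of some causal diagrams.*

### 2.1. A Block Canonical Model

Suppose that every block is a c-clique. Order the blocks $D_1,\dots,D_m$ so that $\Rightarrow$ never points to a later block. Let $J(V)$ be the set of siblings of $V$ in earlier blocks. No member of $J(V)$ is hidden from $V$.

**Definition 3.** A *block canonical model* has a random function $\rho_V:\Omega_{pa(V)}\times\Omega_{J(V)}\to\Omega_V$ for each $V$. The tuples $(\rho_V)_{V\in D_i}$ are independent and have arbitrary laws $q_i$. Responses are defined recursively by

$$R_V(\boldsymbol w)=\rho_V\big(\boldsymbol w_{pa(V)},\ \boldsymbol R_{J(V)}(\boldsymbol w)\big).$$

The second argument consists of the responses of $J(V)$, even when an intervention overrides those variables.

**Lemma 1.** *Every block canonical model is an SCM of $\mathcal G$. For every SCM of $\mathcal G$, some block canonical model has the same law of $\boldsymbol R(\boldsymbol w)$ for all $\boldsymbol w$.*

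In particular, the two families are do-equivalent in the sense of Zhang & Bareinboim (2021). The data constrain each block separately.

**Lemma 2.** *Adding arrows from $J(V)$ to each $V$ leaves the diagram acyclic. Let $V_1,V_2,\dots$ be a topological order of the result, and put*

$$Q_i^k(\boldsymbol v)=q_i\big\{\rho_{V_j}(\boldsymbol v_{pa(V_j)},\boldsymbol v_{J(V_j)})=v_j\ \text{ for all } V_j\in D_i \text{ with } j\le k\big\}.$$

*A block canonical model induces $P$ if and only if, whenever $V_k\in D_i$ and $P(\boldsymbol v_{<k})>0$,*

$$Q_i^k(\boldsymbol v)=P(v_k\mid \boldsymbol v_{<k})\,Q_i^{k-1}(\boldsymbol v).\tag{1}$$

The equations (1) are linear in $q_i$. They cut out a polytope $\mathcal P_i$ in the simplex of laws $q_i$.

**Theorem 1.** *Suppose every block is a c-clique. The values of a single-world query that are compatible with $P$ are the values of a multilinear function on $\mathcal P_1\times\dots\times\mathcal P_m$. They form an interval, and $\mathcal G$ is linear for single-world queries.*

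*Proof.* The blocks are independent, so the query is linear in each $q_i$. Lemmas 1 and 2 give the first claim. The product is connected, so its image is an interval. A multilinear function attains its extrema at tuples of vertices. There are finitely many of these, and they are rational when $P$ is. ∎

The first row of Table 1 is the diagram that Zhang & Bareinboim (2021, Fig. 3a) used to motivate their non-linear model. There, (1) yields exactly the IV bounds on $P(y\mid do(x))$. The third row has $k$ confounders in one c-component, each attached to a treatment that has a parent.

## 3. Obstructions to Linearity

We now show that Theorem 1 cannot be extended to any further diagram. The first step locates a small configuration inside a block that is not a c-clique.

**Definition 4.** An *obstruction* $(A,S,C)$ consists of distinct non-siblings $A,C$ and a set $S$ of one or two other nodes, such that $S\cup\{A\}$ and $S\cup\{C\}$ are c-cliques, and each of $A,C$ is hidden from some node of $S$.

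**Lemma 3.** *If some block is not a c-clique, then $\mathcal G$ contains an obstruction.*

In an obstruction, $A$ and $C$ hold independent information whose distributions the data need not reveal, while $S$ can report on both. The observed probabilities then constrain products of unknowns. The next lemma shows that these constraints are as general as possible.

We use the problem ETR-INV: decide whether a system of equations of the forms $u=1$, $u+v=w$ and $uv=1$ has a solution with all unknowns in $[1/2,2]$. Abrahamsen et al. (2022) proved it complete for ∃ℝ, the class of problems that reduce in polynomial time to solving real polynomial systems.

**Lemma 4.** *Fix a diagram containing an obstruction. From an ETR-INV instance one can compute, in polynomial time, finite domains, a rational table $P$ and a nonnegative single-world query $\varphi$ with the following properties. The instance is solvable if and only if some SCM induces $P$ and has $\varphi=0$. If a rational SCM does so, the instance has a rational solution.*

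Causal queries are weaker, because they cannot record the response of a variable while feeding a different value to its children. They need a separate argument.

**Lemma 5.** *If $\mathcal G$ contains an obstruction, at least one of the following holds.*

*(a) There are a rational table $P$ and causal queries $\varphi\ge0$ and $\psi$ such that the minimum of $\psi$, over SCMs inducing $P$ with $\varphi=0$, is irrational.*

*(b) Lemma 4 holds with a causal query $\varphi$.*

Together these lemmas give our main result.

**Theorem 2.** *For any causal diagram $\mathcal G$, the following are equivalent.*

1. *Every block is a c-clique.*
2. *$\mathcal G$ is linear for single-world queries.*
3. *$\mathcal G$ is linear for causal queries.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 3 holds and 1 fails, and apply Lemmas 3 and 5.

In case (a), the convex hull of the parameter space is a polytope whose vertices come from rational SCMs. The condition $\varphi=0$ defines a face of it. The minimum of $\psi$ on this face is attained at a vertex and is rational, a contradiction.

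In case (b), take the instance $e=1$, $v+e=u$, $uv=1$. Its only solution has $u=(1+\sqrt5)/2$. The sharp lower bound on $\varphi$ is then $0$, and no rational SCM attains it. This is again a contradiction. ∎

## 4. The Complexity of Bounding

Fix $\mathcal G$ and a class of queries. The *bounding problem* takes finite domains, a rational table $P$, a query $\varphi$ and a rational number $t$. It asks whether some SCM of $\mathcal G$ induces $P$ and has $\varphi\le t$. As with the program of Balke and Pearl, this includes detecting that the data refute the diagram.

**Theorem 3.** *For single-world queries, the bounding problem is in NP if every block is a c-clique. Otherwise it is ∃ℝ-complete.*

*Proof.* In the first case, the certificate is one vertex of each $\mathcal P_i$. The system (1) has polynomially many equations. A vertex therefore has polynomially many nonzero entries, each of polynomial bit length. Each function $\rho_V$ is a table of polynomial size. Since $m$ is fixed, the query can be evaluated by summing over the product of the supports.

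In the second case, hardness follows from Lemmas 3 and 4. For membership, apply Carathéodory's theorem to one exogenous variable at a time, as in Rosset et al. (2018). This preserves $P$ and $\varphi$ and leaves each variable with at most $|\Omega_{\boldsymbol V}|+2$ values. For fixed $\mathcal G$, the existence of such an SCM is an existential real sentence of polynomial size. ∎

Thus, unless NP equals ∃ℝ, no diagram outside Theorem 1 has short certificates for its attainable values. For diagrams without directed arrows, every query is determined by $P$, so the dichotomy applies to testing compatibility alone.

Counterfactual queries can compare responses across worlds, and this changes the criterion slightly. Define *counterfactual blocks* by replacing condition 1 of Definition 2 with "$V$ has a parent".

**Theorem 4.** *$\mathcal G$ is linear for counterfactual queries if and only if every counterfactual block is a c-clique. The bounding problem for these queries is then in NP. Otherwise it is ∃ℝ-complete.*

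*Proof.* Lemmas 1–4 hold for counterfactual blocks and queries, with the changes noted in the appendices. In particular, Lemma 1 then preserves the joint law of all responses. The proofs of Theorems 1 and 3, and of case (b) in Theorem 2, apply unchanged. ∎

For a c-component with two confounders, this criterion coincides with the covering condition of Bellot (2026).

## 5. Conclusion

We characterized the causal diagrams in which partial identification has the linear structure of the IV model: every block must be a c-clique. These diagrams have an explicit canonical model with linear constraints. Every other diagram can encode arbitrary polynomial systems.

The classification concerns all queries, domains and tables of a diagram. A particular query may still be easy in a non-linear diagram, and our hard tables contain zeros. For causal queries the linearity criterion is complete, but ∃ℝ-hardness is proved only in case (b) of Lemma 5. Whether it holds for causal queries in every non-linear diagram remains open.

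## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $V'\in J(V)$. Since $V'$ is not hidden from $V$, we have $pa(V')\subseteq pa(V)$ and $J(V')\subseteq J(V)$, and every maximal c-clique containing $V'$ contains $V$. Store $(\rho_V)_{V\in D_i}$ in the exogenous variable of a maximal c-clique containing $D_i$. Each $V$ then receives everything used in the recursion for its response. This proves the first claim.

For the converse, fix an SCM and a block $D_i$. Let $E$ be the union of the earlier blocks. Split $E$ into its connected components $K$ under $\sim$, and let $U^K$ consist of the exogenous variables whose clique meets $K$. These families are disjoint. Given $\boldsymbol R_E(\boldsymbol w)=\boldsymbol r$, they remain independent of each other and of all other exogenous variables. The conditional law of $U^K$ depends only on $(\boldsymbol w_{pa(K)},\boldsymbol r_K)$.

For each $K$ and each value of this pair, draw an independent sample from that conditional law, chosen arbitrarily if the condition is null. Draw one fresh sample of all remaining exogenous variables.

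Suppose $V\in D_i$ has a sibling in $K$. That sibling is not hidden from $V$, so its siblings in $K$ are also siblings of $V$. By connectedness, $K\subseteq J(V)$, and hence $pa(K)\subseteq pa(V)$. The arguments of $\rho_V$ therefore select one sample of $U^K$. Define $\rho_V$ by evaluating $f_V$ on the selected samples and the fresh sample.

For every $\boldsymbol w$, this reproduces the conditional law of $\boldsymbol R_{D_i}(\boldsymbol w)$ given $\boldsymbol R_E(\boldsymbol w)$. Use independent samples for different blocks and apply induction on $i$.

For counterfactual blocks, every such $K$ consists of nodes without parents, so the selected samples do not depend on $\boldsymbol w$. The same construction then reproduces the conditional law of all responses of $D_i$ given all responses of $E$. ∎

**Proof of Lemma 2.** Added arrows increase the block index, so a cycle must contain an original arrow. If it also contains an added arrow, some original arrow $W\to V'$ is followed by an added arrow $V'\to V$. Then $W\to V$ is an original arrow, and the cycle can be shortened. Repeating this gives a cycle of original arrows, which is impossible.

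Without intervention, $V=\rho_V(pa(V),J(V))$. The model's probability of $\boldsymbol v_{\le k}$ is thus $\prod_iQ_i^k(\boldsymbol v)$, as in the factorization of Tian & Pearl (2002). Suppose the model matches $P$ on the first $k-1$ variables. Passing from $k-1$ to $k$ changes only the factor of the block containing $V_k$. If $P(\boldsymbol v_{<k})>0$, the model matches $P(\boldsymbol v_{\le k})$ exactly when (1) holds. Otherwise both probabilities vanish. Induction on $k$ finishes the proof. ∎

**Proof of Lemma 3.** Let $D$ be such a block, and let $T$ be maximal among the c-cliques inside $D$. By strong connectivity, $C\Rightarrow B'$ for some $C\in D\setminus T$ and $B'\in T$. By maximality, some node of $T$ is not a sibling of $C$. Hence there are nodes $A\in D\setminus\{C\}$ with $A\sim B'$ and $A\not\sim C$. Choose one with a shortest $\Rightarrow$-path to $B'$, and let $B$ be the next node on this path.

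If $B=B'$, take $S=\{B\}$. Otherwise $A$ is not hidden from $B'$, so $B\sim B'$. Also $B\ne C$, because $B\sim A$. Since $B$ is closer to $B'$ than $A$ is, the choice of $A$ forces $B\sim C$. Take $S=\{B,B'\}$. ∎

The last two proofs apply unchanged to counterfactual blocks.

## Appendix B. Proof of Lemma 4

Fix an obstruction, and put $\Lambda=U_{S\cup\{A\}}$ and $\Lambda'=U_{S\cup\{C\}}$. Since $A\not\sim C$, the family $\Lambda'$ is disjoint from $U_A$, and $\Lambda$ is disjoint from $U_C$.

Call $A$ a *parent side* if it has a parent $W$ that is not a parent of some node of $S$. Otherwise call it a *sibling side*. In that case every parent of $A$ is a parent of all of $S$, and $A$ has a sibling $Z\notin S\cup\{C\}$ that is not a sibling of some node of $S$. Define $W'$ or $Z'$ likewise for $C$. We allow $W=W'$ and $Z=Z'$. In the counterfactual version, any side with a parent counts as a parent side.

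### B.1. A normal form

We first convert the instance into a system in unknowns $\theta,\theta'\in[-1,1]^n$:

$$\sum_{j\in T_l}\theta_j=\alpha_l,\quad \sum_{j\in T'_l}\theta'_j=\alpha'_l\quad(l=1,\dots,k),\qquad \theta_j\theta'_j=\tfrac1{400}\quad(j\in T_0).\tag{2}$$

For each equation $uv=1$, introduce $s=u+v$. For each $r\in\{u,v,s\}$, introduce $r^+=r+1$ and an unknown $r^*$ with $1/r-1/r^+=1/r^*$. This forces $r^*=r^2+r$, so $uv=1$ can be replaced by $s^*-u^*-v^*=2$. Every equation is now linear either in the unknowns or in their reciprocals, and in any solution all values lie in $[1/2,20]$.

Represent each unknown $r$ by $\theta_j=r/20$ and $\theta'_j=1/(20r)$, with $j\in T_0$. For each original unknown $u$, add a coordinate of $\theta$ equal to $(4u-5)/3$. This enforces $u\in[1/2,2]$.

The linear equations have bounded integer coefficients. Equations of the form $\theta_i+\theta_j=0$ create negated copies, and hence copies, so all coefficients can be made $0$ or $1$. Finally, give every coordinate one more negated copy, so that the equations imply $\sum_j\theta_j=\sum_j\theta'_j=0$. Pad with such pairs and with repeated equations until both sides have the same $n$ and the same $k\ge1$.

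System (2) is solvable exactly when the instance is, and a rational solution of (2) gives a rational solution of the instance.

### B.2. The model given by a solution

Let $\xi$ be uniform on $\mathbb Z_n$. Let $\sigma$ be a bit with $\mathbb E[(-1)^\sigma\mid\xi=j]=\theta_j$, and put $\tau_l=\mathbb 1\{\xi\in T_l\}$. Write each of these *secrets* as a sum of three random *shares*, in $\mathbb Z_n$ or $\mathbb Z_2$, uniform subject to their sum. Let $\mu$ be an independent *mode*, uniform on the values $0$, $(l,1)$ and $(l,2)$ for $l\le k$.

The string $a$ lists $\mu$ and all shares, at positions $1,2,\dots$, and has $a_0=0$. Store it in $\Lambda$. Build an independent string $c$ from $\theta'$, with primed notation, and store it in $\Lambda'$.

The mode $\mu'$ *opens* entries of $a$:

- mode $0$ opens the shares of $\xi$;
- mode $(l,1)$ opens the shares of $\tau_l$ and $\xi$;
- mode $(l,2)$ opens the shares of $\tau_l$ and $\sigma$.

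The mode $\mu$ opens entries of $c$ in the same way. Both modes are always open. The *message* $b$ lists all open entries. If $\mu=\mu'=0$ and $\xi=\xi'\in T_0$, it also lists $d\in\mathbb Z_2^3$, the coordinatewise sum of the shares of $\sigma$ and $\sigma'$. There are polynomially many messages.

Every node of $S$ outputs $b$. The sides behave as follows.

- On a sibling side, $A$ and $Z$ share an independent uniform position $i\ge0$. Then $Z$ outputs $i$, and $A$ outputs $i$ together with the *answer* $a_i$. If $Z=Z'$, this node outputs both positions.
- On a parent side, add new values to $\Omega_W$ that name the positions $i\ge1$. If $W=W'$, they name pairs of positions. All old values name position $0$. The node $A$ outputs the answer $a_i$ for the position named by $W$.

All other nodes output $0$. We identify an all-zero output with the value $0$. The new values never occur without intervention.

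### B.3. The table and the query

The observational table of this model can be computed from (2) without knowing a solution. Modes and positions are uniform and independent, and the open secrets have known laws. Indeed, $\xi$ is uniform and determines $\tau_l$, while

$$P(\tau_l=1,\sigma)=\frac{|T_l|+(-1)^\sigma\alpha_l}{2n},\qquad P(\tau_l=0,\sigma)=\frac{n-|T_l|-(-1)^\sigma\alpha_l}{2n}.$$

When $d$ is listed, it is uniform given its sum, and $\mathbb E(-1)^{d_1+d_2+d_3}=1/400$.

Answers at unopened positions are independent and uniform, with one exception. If $d$ is listed and the sides report the $t$-th shares of $\sigma$ and $\sigma'$, the answers are uniform subject to having sum $d_t$. To see this, condition on the secrets. Then $d$ is independent of the shares of $\sigma$, and any two of those shares are independent and uniform.

These rules define a rational table $P$ even if (2) is unsolvable. (If a displayed number is negative, (2) is unsolvable and we output a fixed negative instance.) Relabel one message of positive probability as $0$.

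Consider the worlds that are $0$ everywhere, except that on parent sides $W$ and $W'$ may take their new values. In each such world, apply three tests to the responses.

- **T1.** They have the form described in B.2. All nodes of $S$ give the same message, the two nodes of a sibling side show the same position, position $0$ has answer $0$, and all other nodes respond $0$.
- **T2.** An answer at an open position agrees with the message.
- **T3.** If $d$ is listed and the sides report the $t$-th shares of $\sigma$ and $\sigma'$, the answers sum to $d_t$.

Let $\varphi$ be the sum, over these worlds, of the probability that some test fails. This is a single-world query of polynomial size. In the counterfactual version, add the probability that the message differs between two of these worlds. The model of B.2 has $\varphi=0$.

### B.4. Recovering a solution

Let any SCM induce $P$ and have $\varphi=0$.

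*Step 1: the message and the positions.* By T1, the message in each world is a function of $U_S$. Changing $W$ leaves the response of some node of $S$ unchanged, and so does changing $W'$. Hence the message is the same random variable $b$ in all the worlds. In the counterfactual version, the extra term of $\varphi$ gives this directly.

On a sibling side, $W'$ is not a parent of $A$, so the response of $A$ is also the same in all the worlds. By T1, its position is a function of $U_{\{A,Z\}}$. The families $U_{\{A,Z\}}$, $U_{\{C,Z'\}}$ and $U_S$ are disjoint, so the positions and $b$ are mutually independent.

*Step 2: their laws.* Fix a topological order. The event "all nodes before $V$ equal $0$, and $V=v$" is the same for the observed values as for the responses in the all-zero world.

Take $V$ to be the first of $A$ and $Z$. This shows that every position $i\ge1$ has positive probability on a sibling side. Next take $V$ to be the first node of $S$. By T1, the event that all earlier nodes equal $0$ is determined by the positions. It has positive probability and is independent of $b$, both in the given SCM and in $P$. Hence $b$ has the law prescribed in B.3.

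*Step 3: the strings.* On a sibling side, let $I_i$ be the event that the position is $i$. On a parent side, let $I_i$ be the whole space and use any world that names $i$. Conditioning on $I_i$ preserves the law of $U_S$, and leaves $U_A$ and $U_S$ independent given $\Lambda$.

Apply T2 at the position of $\mu$. On $I_i$, the mode $\mu$ in the message equals an answer of $A$, so it is a function of $\Lambda$. Likewise, $\mu'$ is a function of $\Lambda'$.

Now let $i$ be the position of a share, and let $e$ be a mode that opens it. Condition on $I_i$ and on $\mu'=e$. The second condition involves only $\Lambda'$, so $U_A$ and $U_S$ are still independent given $\Lambda$. By T2, the answer and the opened value equal a function $a_i$ of $\Lambda$.

The answer does not depend on $\Lambda'$. The opened value depends neither on the world nor on $I_i$. Therefore $a_i$ is the same for all $e$ and all worlds, it equals the answer throughout $I_i$, and it equals the value in $b$ whenever position $i$ is open.

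We obtain independent strings $a(\Lambda)$ and $c(\Lambda')$. By T3 and Steps 1 and 2, whenever $d$ is listed it is the sum of their shares of $\sigma$ and $\sigma'$.

*Step 4: the solution.* Define the secrets by summing shares, and put

$$\theta_j=\mathbb E[(-1)^\sigma\mid \xi=j,\ \mu=0],\qquad \theta'_j=\mathbb E[(-1)^{\sigma'}\mid \xi'=j,\ \mu'=0].$$

Since $a$ is independent of $\mu'$, the law of $b$ shows the following, conditionally on $\mu=0$. The secret $\xi$ is uniform, $\tau_l=\mathbb 1\{\xi\in T_l\}$, and $\mathbb E[(-1)^\sigma\tau_l]=\alpha_l/n$. These facts give the linear equations for $\theta$, and those for $\theta'$ follow in the same way. For $j\in T_0$, independence of $a$ and $c$ gives

$$\theta_j\theta'_j=\mathbb E\big[(-1)^{d_1+d_2+d_3}\mid \xi=\xi'=j,\ \mu=\mu'=0\big]=\tfrac1{400}.$$

Thus $(\theta,\theta')$ solves (2). It is rational if the SCM is. ∎

## Appendix C. Proof of Lemma 5

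We keep the notation for sides from Appendix B. Put $E_V^{\boldsymbol w}=\{R_V(\boldsymbol w)=w_V\}$. For $T\subseteq\boldsymbol V$,

$$P\Big(\bigcap_{V\in T}E_V^{\boldsymbol w}\Big)=P\big(\boldsymbol w_T\mid do(\boldsymbol w_{\boldsymbol V\setminus T})\big).$$

By inclusion–exclusion, the probability of any Boolean combination of these events, for one fixed $\boldsymbol w$, is a causal query. To *impose* a relation among them means to add the probability of its failure to $\varphi$.

In Cases 1–5 we give an SCM with a rational table that satisfies the imposed relations. We then show that it optimizes a causal query among all SCMs with that table and those relations, and that the optimum is irrational. A maximum becomes a minimum by changing sign, so (a) follows.

In these SCMs all nodes of $S$ output a common value $b\in\{0,1,2\}$, which is $0$ unless stated otherwise. Nodes not mentioned are constantly $0$, and parents are ignored unless mentioned. Let $\boldsymbol w^b$ assign $b$ to $S$ and $0$ to all other nodes. For $b=1,2$ we always impose that the events $E_V^{\boldsymbol w^b}$, $V\in S$, coincide. Their common value $E_b$ is then determined by $U_S$, and it contains the observed event $\{\boldsymbol V=\boldsymbol w^b\}$.

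### C.1. Two constructions

**The parent construction.** Let $W$ be a parent of $V$ but not of its sibling $V'$. Let $\boldsymbol w$ have $w_V=0$ and $w_{V'}\neq0$. If $W=V'$, put $\boldsymbol w^*=\boldsymbol w$. Otherwise obtain $\boldsymbol w^*$ by giving $W$ a new value reserved for $\boldsymbol w$. Since $E_{V'}^{\boldsymbol w^*}=E_{V'}^{\boldsymbol w}$, we may impose

$$E_{V'}^{\boldsymbol w}\subseteq E_V^{\boldsymbol w^*}.$$

We call the right-hand event a *cover*. It is determined by $U_V$, and its probability is a causal query.

Any event $X$ of $U_V$ that contains $\{V'=w_{V'}\}$ can be made the cover. Let $V$ output $1$ when $W=w^*_W$ and $X$ fails, and $0$ otherwise. Then $V$ is observed to be constantly $0$.

**The sibling construction.** Let $C$ be a sibling side with $pa(Z')\subseteq pa(C)$. No node of $S$ is a parent of $C$ or $Z'$, so $E_C=E_C^{\boldsymbol w^b}$ and $I'=E_{Z'}^{\boldsymbol w^b}$ do not depend on $b$.

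In our SCM, $Z'$ outputs a fair bit $z'$ that it shares with $C$. The family $\Lambda'$ holds a fair bit $\ell'$ and an independent bit $c$ with adjustable bias, and $C$ outputs $\ell'\oplus cz'$. The pair $(Z',C)$ is uniform for every bias. We output $b=1$ only when $(\ell',c)=(0,0)$, and $b=2$ only when $(\ell',c)=(0,1)$. Impose

$$E_1\subseteq E_C,\qquad E_2\subseteq\{E_C\Leftrightarrow I'\}.$$

In any SCM satisfying these relations, put $Y_b=\{P(E_b\mid\Lambda')>0\}$ and $y_b=P(Y_b)$. Given $\Lambda'$, the event $E_b$ is independent of $(E_C,I')$. So the relation imposed on $E_b$ holds throughout $Y_b$. Also, $I'$ is independent of $U_S$.

Suppose that $P(I')=1/2$ and $P(I'\cap E_C)=1/4$. Then $Y_1$ and $Y_2$ are disjoint, and $I'$ implies $E_C$ on both. Hence

$$y_1+y_2\le 1/2.\tag{3}$$

### C.2. Some obstruction has a parent side

Let that side be $A$. Apply the parent construction to $A$ and each $\boldsymbol w^b$ that is used. Write $p_b$ for the probability of the cover of $E_b$.

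**Case 1: $C$ is also a parent side.** Cover $E_1$ through $C$ as well, with probability $q$. Let $b=1$ on the intersection of an event of $\Lambda$ and an event of $\Lambda'$, each of probability $1/\sqrt2$, and use these events as the covers. The table has $P(b=1)=1/2$.

In any SCM with this table and these relations, the covers are independent. So $p_1q\ge1/2$, and the minimum of $p_1+q$ is $\sqrt2$.

**Case 2: $C$ is a sibling side and $pa(Z')\not\subseteq pa(C)$.** Let $\boldsymbol w$ assign $1$ to $C$ and $0$ elsewhere, and put $F=E_C^{\boldsymbol w}$. Cover $F$ through $Z'$, with probability $q$. Impose $E_1\subseteq E_C^{\boldsymbol w^1}$. Since $C$ has no parent in $S$, this makes $E_1$ and $F$ disjoint. The table gives mass $1/8$ to $\boldsymbol w^1$, mass $1/4$ to $\boldsymbol w$, and the rest to $\boldsymbol w^0$.

Given $\Lambda'$, the events $E_1$ and $F$ are independent, so one of them has conditional probability zero. Each cover is independent of $\Lambda'$, so their conditional probabilities are at most $p_1$ and $q$. Therefore

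$$\frac1{8p_1}+\frac1{4q}\le1.\tag{4}$$

By Cauchy–Schwarz, $p_1+q\ge(3+2\sqrt2)/8$.

Equality is attained. For the minimizing $p_1$ and $q$, split the values of $\Lambda'$ into parts of mass $1/(8p_1)$ and $1/(4q)$. On the first part, let $b=1$ when an event of $\Lambda$ of probability $p_1$ occurs. On the second, let $C=1$ when an event of $U_{\{C,Z'\}}$ of probability $q$ occurs. Use these two events as the covers.

**Case 3: $C$ is a sibling side and $pa(Z')\subseteq pa(C)$.** Use the sibling construction. For $b=1,2$, output $b$ when $(\ell',c)=(0,b-1)$ and the corresponding cover, an event of $\Lambda$, occurs. Choose the parameters so that $P(b=1)=1/16$ and $P(b=2)=1/8$. This fixes a rational table.

All parents of $Z'$ and $C$, other than $Z'$ itself, are constant. So the table forces $P(I')=1/2$ and $P(I'\cap E_C)=1/4$, and (3) holds. Moreover,

$$\tfrac12\,p_by_b\ \ge\ P(E_b\cap I')\ \ge\ P(\boldsymbol w^b),$$

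and the right side is $1/32$ for $b=1$ and $1/16$ for $b=2$. With (3), this gives (4) with $q=p_2$. The minimum of $p_1+p_2$ is again $(3+2\sqrt2)/8$. It is attained by taking $P(c=0)=1/(8p_1)$.

### C.3. No obstruction has a parent side

Take any obstruction. Then $pa(Z)\subseteq pa(A)$. Otherwise, for a node $B\in S$ with $B\not\sim Z$, the triple $(Z,\{A\},B)$ would be an obstruction with a parent side. Likewise $pa(Z')\subseteq pa(C)$.

Put $H=\{Z,A,Z',C\}$, and call a node a *common parent* if it is a parent of every node of $S$. Every parent of a node of $H$ is a common parent.

Suppose first that the bi-directed arrows contain a chordless cycle of length at least four. Any three consecutive nodes on it form an obstruction. There are no parent sides, so all nodes of the cycle have the same parents, and no directed arrow joins two of them. Choose the obstruction, together with $Z$ and $Z'$, on this cycle. Then Case 6 below applies.

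Otherwise, $\{Z,A\}$ and $\{Z',C\}$ are disjoint and have no bi-directed arrow between them. Indeed, if $Z\sim C$, then $Z,A,B,C$ is a chordless cycle, and $Z'\sim A$ is symmetric. If only $Z\sim Z'$, then $B,A,Z,Z'$ or $B,A,Z,Z',C$ is a chordless cycle.

For Cases 4 and 5, use the sibling construction on $C$, with $P(c=0)=1/\sqrt2$. Give $A$ the analogous output $\ell\oplus az$, and define $I$ and $E_A$ analogously. In any SCM the responses of $\{Z,A\}$ are independent of those of $\{Z',C\}$. Choose a topological order with $Z$ before $A$ and $Z'$ before $C$, which the parent inclusions allow. Dividing successive probabilities that an initial segment of $H$ is zero shows that the table forces

$$P(I)=P(I')=\tfrac12,\qquad P(I\cap E_A)=P(I'\cap E_C)=\tfrac14.$$

In particular, (3) holds.

Put $X_1=\{P(E_1\mid\Lambda)>0\}$ and $X_2=\{P(E_2\mid\Lambda)>0\}\setminus X_1$, with probabilities $x_1,x_2$. In both cases the table will have $P(\boldsymbol w^1)=1/32$. Since $E_1$ is independent of $I\cap I'$, this gives $x_1y_1\ge P(E_1)\ge1/8$. We will also show that $x_1+x_2\le1/2$. Cauchy–Schwarz then gives $\sqrt{x_1y_1}+\sqrt{x_2y_2}\le1/2$, so

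$$x_2y_2\le(3-2\sqrt2)/8.\tag{5}$$

**Case 4: $Z$ or $Z'$ is a common parent.** Say $Z$ is. Take $P(a=0)=1/\sqrt2$. When the nodes of $S$ receive $Z=1$, they output $0$. When they receive $Z=0$, they output

- $1$ on the event $\{\ell=a=\ell'=c=0\}$, which has probability $1/8$;
- $2$ on an event of rational probability that lies between $\{\ell=\ell'=0,\ a=c=1\}$ and $\{\ell=\ell'=0,\ c=1\}$, using extra randomness in $\Lambda$.

The table is rational. Impose $E_1\subseteq E_A$ and $E_2\cap I\subseteq E_A$.

As in the sibling construction, $E_A$ holds throughout $X_1$, and $I$ implies $E_A$ throughout $X_2$. Hence $x_1+x_2\le1/2$. Also $E_2\setminus E_A\subseteq (X_2\cap Y_2)\setminus I$. By (5), $P(E_2\setminus E_A)\le(3-2\sqrt2)/16$, and our SCM attains this value.

**Case 5: neither $Z$ nor $Z'$ is a common parent, but $A$ or $C$ is.** If $C\to A$, then $C$ is a common parent. So by symmetry we may assume that $A$ is a common parent and $C$ is not a parent of $A$. Then $A$ and $Z$ have only constant parents, and the table forces $P(E_A^c\cap I^c)=1/4$.

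Take $P(a=1)=1/\sqrt2$. When the nodes of $S$ receive $A=1$, they output $0$. When they receive $A=0$, they output

- $1$ if $(\ell,a,\ell',c)=(0,1,0,0)$, which has probability $1/8$;
- $2$ if $(\ell,a,\ell',c)=(1,0,0,1)$.

The value $2$ is never observed, so the table is rational. Impose $E_1\subseteq\{E_A\Leftrightarrow I\}$ and $E_2\subseteq E_A^c$.

Throughout $X_1\cup X_2$, failure of $I$ implies failure of $E_A$. Hence $x_1+x_2\le1/2$. By (5), $P(E_2)\le x_2y_2\le(3-2\sqrt2)/8$, and our SCM attains this value.

**Case 6: no node of $H$ is a common parent.** We prove (b), using the table of Appendix B. All nodes outside $H\cup S$ are observed to be $0$, and no node of $H$ has a parent in $H\cup S$. So the observed value of each $V\in H$ is a function of $U_V$.

Consider the worlds that are $0$ outside $H\cup S$ and assign one message $\beta$ to all of $S$. In each of them, impose that the events $E_V^{\boldsymbol w}$, $V\in S$, coincide. This defines a causal query $\varphi$ of polynomial size, which vanishes in the model of B.2.

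Conversely, let an SCM induce $P$ and have $\varphi=0$. Changing one coordinate of $\boldsymbol w_H$ leaves the event of some node of $S$ unchanged. So the common event depends only on $\beta$, and it is determined by $U_S$. These events are disjoint for different $\beta$, as the first node of $S$ in a topological order shows. The observed message is $\beta$ only if the event for $\beta$ occurs. Hence the observed message is a function of $U_S$.

The observed values have law $P$ and therefore pass T1–T3. This gives the conclusions of Steps 1 and 2 of B.4 for the observed values. Steps 3 and 4 then produce a solution of (2), which is rational if the SCM is. ∎
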